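# SENSITIVITY ANALYSIS IN DEGENERATE CONVEX AND SEMIDEFINITE PROGRAMMING WITH ANALYTIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study parametric convex programs with real-analytic data, scalar or semidefinite constraints, and nonempty compact optimal sets. The parameters may enter all the data. To each program we attach a symmetric matrix $W$, the *multipartition*, which refines the optimal tripartition, and a rational number $\sigma$, the volume exponent of the near-optimal sets. We prove that wherever the optimal value, $W$ and $\sigma$ are continuous, the optimal value is analytic and maximal complementary solutions can locally be chosen analytically. No constraint qualification, uniqueness, nondegeneracy, strict complementarity or second order condition is needed. None of the three continuity hypotheses can be omitted, but the first is automatic under Slater's condition. For linear semidefinite programs with primal and dual interior points and independent constraint matrices, we deduce that at such parameter values the central path is analytic up to its endpoint, jointly in the parameters and a root of the barrier parameter.

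**Key words:** Convex Programming, Semidefinite Programming, Parametric Programming, Degeneracy, Optimal Partition, Central Path.

## 1 Introduction

The subject of this paper is the dependence of a degenerate convex program on its data. We ask what has to change in the program before its optimal value can lose smoothness.

In linear programming (LP) with a varying right-hand side the answer is the optimal partition (Adler and Monteiro [1]). Berkelaar, Jansen, Roos and Terlaky [4] found the answer for convex quadratic programming (CQP): the optimal value is a single quadratic on every interval where the *tripartition* $(\mathcal B,\mathcal N,\mathcal T)$ is constant. Their analysis uses no regularity assumptions. They asked whether it extends to, among other classes, quadratically constrained, convex and semidefinite programs.

For nonlinear programs, the classical smoothness theorem applies the implicit function theorem to the optimality conditions. It requires linearly independent active gradients, strict complementarity and a second order condition (Fiacco [9]). Weaker conditions give directional expansions of low order (Bonnans and Shapiro [5]). For semialgebraic problems, analytic dependence holds at generic parameter values (Drusvyatskiy et al. [8]).

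In semidefinite programming (SDP) the tripartition consists of three subspaces (Goldfarb and Scheinberg [10]), which may move with the parameter. Mohammad-Nezhad and Terlaky [14, 15] studied intervals on which only their dimensions are constant, and the analogous intervals for second order cones. Hauenstein et al. [12] showed that the optimal set can be discontinuous inside such an interval. In these papers, and in Bellon et al. [3], smoothness of a nonlinear solution path is obtained from a nonsingular Jacobian of the optimality conditions, which requires a unique and strictly complementary solution. We know of no earlier invariant whose constancy forces smoothness under arbitrary degeneracy. The tripartition does not do so, even with two quadratic constraints (Example 3.9).

Here we construct such an invariant. Consider the points that are optimal and feasible up to a tolerance $\tau$. The slack that a constraint can attain on these points is of the order of a power of $\tau$. We collect the exponents in a matrix $W$. In CQP this matrix is diagonal, with entries $0$, $\frac12$ and $1$ on $\mathcal B$, $\mathcal T$ and $\mathcal N$. The volume of the same set of points is of order $\tau^\sigma$. Write $\phi$ for the optimal value. Our main result, Theorem 3.4, says the following.

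> *For convex programs with analytic data and nonempty compact optimal sets, continuity of $(\phi,W,\sigma)$ at a parameter value implies analyticity of $\phi$, of $W$, and of a maximal complementary solution near that value.*

The theorem allows any number of parameters, and it also holds relative to any subset of the parameter space. For scalar constraints, continuity of $(W,\sigma)$ means that a finite list of rational numbers is locally constant. With one parameter and continuous $\phi$, the exceptional values are isolated.

The proof replaces the optimality conditions, which may be singular at every parameter value, by a different system of equations. Its unknowns are the solution, the optimal value and two flags of subspaces. Convexity forces the Jacobian of this system to have full column rank, however degenerate the program is.

Some ingredients have precedents. Rescaling a convex function to a weighted homogeneous model appears in Schulz [17]. The idea that a level set of a list of weights lies on a manifold is due to Catlin [6], for pseudoconvex domains. Fractional orders of near-feasible points are familiar from the error bounds of Wang and Pang [19] and Sturm [18].

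Section 2 defines the multipartition. Section 3 proves the main theorem and shows how $W$ and $\sigma$ can be obtained. Section 4 applies the results to linear SDP.

## 2 Problem description

Let $D\subseteq\mathbb R^n$ be open and convex and let $\Lambda\subseteq\mathbb R^m$ be open. For $\lambda\in\Lambda$ we consider

$$(\mathrm P_\lambda)\qquad \min_{x\in D}\ \{\,f(x,\lambda)\ :\ G(x,\lambda)\succeq0\,\},$$

where $G$ is a symmetric $p\times p$ matrix. Throughout, $f$ and $G$ are real analytic on $D\times\Lambda$, $f$ is convex in $x$, and $u^TGu$ is concave in $x$ for each $u$. A diagonal $G$ gives an ordinary convex program, with linear equations written as pairs of inequalities. If $D=\mathbb R^n$ and $f,G$ are affine in $x$, we have a linear SDP. *Slater's condition* means that $G(x,\lambda)\succ0$ for some $x$. It is assumed only where stated.

Let $\phi(\lambda)$ be the optimal value and $X(\lambda)$ the optimal set. Let $\Lambda^*$ be the set of $\lambda$ for which $X(\lambda)$ is nonempty and compact. Put

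$$H(x,t,\lambda):=\begin{pmatrix}t-f(x,\lambda)&0\\0&G(x,\lambda)\end{pmatrix},$$

with rows numbered $0,\dots,p$. For $\lambda\in\Lambda^*$ and $\tau\ge0$ define

$$H_\lambda(x):=H(x,\phi(\lambda),\lambda),\qquad K_\tau(\lambda):=\{\,x\in D: H_\lambda(x)+\tau I\succeq0\,\}.$$

The sets $K_\tau$ are convex, and $K_0=X$. We omit $\lambda$ when it is fixed.

A *multiplier* is a matrix $Z\succeq0$ with $\langle Z,H_\lambda(x)\rangle\le0$ for all $x\in D$. This is a Fritz John multiplier. If $Z_{00}>0$, its lower diagonal block divided by $Z_{00}$ is a Lagrange multiplier. We call $(x,Z)$ a *maximal complementary solution* if $x$ is in the relative interior $\operatorname{ri}X$ and $Z$ is a multiplier of maximal rank.

We use standard facts on sets definable in the structure $\mathbb R_{\rm an}$, see [7, 13]. These sets include the semialgebraic sets and the graphs of analytic functions restricted to compact semialgebraic subsets of their domains. They are closed under first order definitions. Moreover:

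**(D1)** If $g(y,\tau)>0$ is definable on $Y\times(0,\delta]$, then for each $y$ we have $g(y,\tau)=(c(y)+o(1))\tau^{r(y)}$ as $\tau\downarrow0$, with $c(y)>0$ and $r(y)$ rational. The function $r$ takes finitely many values.

**(D2)** The domain of a definable map has a finite partition into definable sets on each of which the map is continuous. In one variable these can be taken to be points and open intervals.

The first lemma localizes the problem.

**Lemma 2.1** *Let $\lambda_0\in\Lambda^*$, and let $\Gamma\subset D$ be a polytope containing $X(\lambda_0)$ in its interior. There is a $\delta>0$ with the following properties.*

*(i) If $|\lambda-\lambda_0|$, $|t-\phi(\lambda_0)|$ and $\tau$ are at most $\delta$, then $H(x,t,\lambda)+\tau I\succeq0$ implies $x\in\Gamma$.*

*(ii) The set $\Lambda_\delta:=\{\lambda\in\Lambda^*:|\lambda-\lambda_0|<\delta,\ |\phi(\lambda)-\phi(\lambda_0)|<\delta\}$ and the restriction of $\phi$ to it are definable.*

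*If Slater's condition holds at $\lambda_0$, then $\lambda_0\in\operatorname{int}\Lambda^*$ and $\phi$ is continuous at $\lambda_0$.*

**Proof:** The smallest eigenvalue of $H$ is continuous, and it is concave in $x$. For $(t,\lambda)=(\phi(\lambda_0),\lambda_0)$ it is zero at a point $x^*\in X(\lambda_0)$, and at most $-3\eta$ on the boundary of $\Gamma$ for some $\eta>0$. For nearby $(t,\lambda)$ it is at least $-\eta$ at $x^*$ and at most $-2\eta$ on the boundary. By concavity it is then at most $-2\eta$ outside $\Gamma$. This proves (i).

Let $\phi_\Gamma(\lambda)$ be the optimal value with the added constraint $x\in\Gamma$. It is definable near $\lambda_0$. By (i), $\Lambda_\delta$ is described by $|\lambda-\lambda_0|<\delta$ and $|\phi_\Gamma(\lambda)-\phi(\lambda_0)|<\delta$, and there $\phi=\phi_\Gamma$. This proves (ii).

Finally, $\phi_\Gamma$ is lower semicontinuous by compactness. Under Slater's condition there are strictly feasible points arbitrarily near $x^*$, so it is also upper semicontinuous at $\lambda_0$. $\square$

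For $\lambda\in\Lambda^*$ and small $\tau>0$, the set $K_\tau$ is thus compact. It contains a ball of radius proportional to $\tau$, because $H_\lambda$ is locally Lipschitz. We measure its width and the available slack by the norms

$$h_\tau(\ell):=\max_{x,x'\in K_\tau}\ell^T(x-x'),\qquad s_\tau(u):=\max_{x\in K_\tau}\big(u^T(H_\lambda(x)+\tau I)u\big)^{1/2}.$$

For a symmetric matrix $M$ put $\tau^M:=\exp(M\log\tau)$. We write $a\asymp b$ if $cb\le a\le Cb$ for small $\tau$, with positive constants independent of $\tau$ and of the vector arguments. For matrices this refers to the semidefinite order.

**Lemma 2.2** *For $\lambda\in\Lambda^*$ there are unique symmetric matrices $A=A(\lambda)$ and $W=W(\lambda)$ with*

$$h_\tau(\ell)\asymp|\tau^A\ell|,\qquad s_\tau(u)\asymp|\tau^{W/2}u|.\tag{1}$$

*Their eigenvalues are rational and lie in $[0,1]$. On a set $\Lambda_\delta$ as in Lemma 2.1, the maps $A$ and $W$ are definable and only finitely many eigenvalues occur.*

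**Proof:** The vectors with $|\tau^Mu|=O(\tau^r)$ form the sum of the eigenspaces of $M$ with eigenvalues at least $r$. These subspaces determine $M$, which gives uniqueness.

Let $\|\cdot\|_\tau$ be either family of norms. It is definable and nondecreasing in $\tau$. For $u\ne0$ let $r(u)$ be the exponent of $\|u\|_\tau$ given by (D1), and put $r(0)=\infty$. The sets $\{u:r(u)\ge r\}$ are nested subspaces. Let $M$ be the symmetric matrix whose $r$-eigenspace is the orthogonal complement of $\{u:r(u)>r\}$ in $\{u:r(u)\ge r\}$.

Put $|u|_\tau:=\|\tau^{-M}u\|_\tau$. For each eigenvector $u$ of $M$ this has a finite positive limit. Hence $|u|_\tau\le C|u|$ for all $u$. By (D1) these norms converge pointwise to a seminorm $|\cdot|_0$. They have a common Lipschitz constant, so the convergence is uniform on the unit sphere. Monotonicity gives

$$|2^{-M}u|_\tau=\|(2\tau)^{-M}u\|_\tau\le|u|_{2\tau}.$$

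So the kernel of $|\cdot|_0$ is invariant under $2^{-M}$. A nonzero kernel would contain an eigenvector of $M$, which is impossible. Thus $|u|_\tau\asymp|u|$, that is, $\|u\|_\tau\asymp|\tau^Mu|$. We take $A=M$ for the first family and $W=2M$ for the second.

The eigenvalue bounds follow from $c\tau|\ell|\le h_\tau(\ell)\le C|\ell|$ and $\tau|u|^2\le s_\tau(u)^2\le C|u|^2$. Applying (D1) with $y=(u,\lambda)$ shows that finitely many exponents occur on $\Lambda_\delta$. For each of them the condition $\|u\|_\tau=O(\tau^r)$ is definable in $(u,\lambda)$. Hence $A$ and $W$ are definable. $\square$

We call $W(\lambda)$ the *multipartition* of $(\mathrm P_\lambda)$, and

$$\sigma(\lambda):=\operatorname{tr}A(\lambda)$$

its *volume exponent*. By (1), all widths of the convex set $\tau^{-A}K_\tau$ lie between positive constants, so $\operatorname{vol}K_\tau\asymp\tau^\sigma$.

Changing the sign of $u$ on a diagonal block of $H$ does not affect $s_\tau(u)$. By uniqueness, $W$ therefore has the same block structure as $H$. In particular the unit vector $e_0$ is an eigenvector of $W$, and $W$ is diagonal if $G$ is.

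**Lemma 2.3** *Let $\lambda\in\Lambda^*$, and let $(x^*,Z^*)$ be a maximal complementary solution. Then*

*(i) $\operatorname{aff}X=x^*+\ker A$;*

*(ii) $\operatorname{range}H_\lambda(x^*)=\ker W$;*

*(iii) $\operatorname{range}Z^*=\ker(W-I)$.*

**Proof:** (i) As $\tau\downarrow0$, $h_\tau(\ell)$ tends to the width of $X$ in direction $\ell$. By (1) this limit is zero exactly when $\ell\in\operatorname{range}A$.

(ii) Similarly, $\max_{x\in X}u^TH_\lambda(x)u=0$ exactly when $u\in\operatorname{range}W$. A nonnegative concave function on $X$ vanishes identically if it vanishes at $x^*$. So $\ker H_\lambda(x^*)=\operatorname{range}W$.

(iii) For any multiplier $Z$ we have $\langle Z,H_\lambda(x)+\tau I\rangle\le\tau\operatorname{tr}Z$. Hence $s_\tau(u)^2=O(\tau)$ for $u\in\operatorname{range}Z$, and so $Wu=u$.

Conversely, let $Wu=u$. The concave maximization problem defining $s_\tau(u)^2$ is strictly feasible at $x^*$. Lagrange duality gives $Z_\tau\succeq0$ with

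$$\langle uu^T+Z_\tau,\ H_\lambda(x)+\tau I\rangle\le s_\tau(u)^2\le C\tau\qquad(x\in D).$$

Taking $x=x^*$ gives $\operatorname{tr}Z_\tau\le C$. A limit point of $uu^T+Z_\tau$ is a multiplier whose range contains $u$. Summing over a basis of $\ker(W-I)$ proves (iii). $\square$

So, apart from the row of the objective, the eigenspaces of $W$ for $0$ and $1$ are the usual $\mathcal B$ and $\mathcal N$. The other eigenspaces subdivide $\mathcal T$.

Let $\lambda_0\in S\subseteq\Lambda^*$. We call $\lambda_0$ *regular on $S$* if the restriction of $(\phi,W,\sigma)$ to $S$ is continuous at $\lambda_0$. We call it *regular* if this holds with $S$ a neighborhood of $\lambda_0$. The other interior points of $\Lambda^*$ are *transition-points*.

## 3 Analysis

We first rescale a single program to a limit problem. We then use the limit problem to construct a nonsingular system of equations for the perturbed solutions.

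### 3.1 Basic properties

Fix $\lambda\in\Lambda^*$. Take orthonormal eigenbases of $A$ and $W$, with eigenvalues $w_1,\dots,w_n$ and $v_0,\dots,v_p$. In these bases we give a term $\xi^\beta$ in entry $(a,b)$ of a matrix power series the *degree*

$$w^T\beta-\tfrac12(v_a+v_b).$$

The substitution $F(\xi)\mapsto\tau^{-W/2}F(\tau^A\xi)\tau^{-W/2}$ multiplies each term by $\tau$ raised to its degree. We call a convergent series *admissible* if it has no terms of negative degree. In that case the substituted series is uniformly bounded for $0<\tau\le1$ and $\xi$ near $0$.

Let $\Pi_0$ be the orthogonal projector onto $\ker A$, and $\Pi_1$ the one onto $\ker(W-I)$. Let $\nu$ be a common denominator of all $w_j$ and $v_a/2$.

**Lemma 3.1** *Let $\bar x\in X$ and $\Omega:=\{\xi:\bar x+\Pi_0\xi\in D\}$. As $\tau\downarrow0$, the functions*

$$P_\tau(\xi):=\tau^{-W/2}\big(H_\lambda(\bar x+\tau^A\xi)+\tau I\big)\tau^{-W/2}$$

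*converge locally uniformly on $\Omega$ to a concave analytic matrix function $P$. Moreover:*

*(i) the set $\{P\succeq0\}$ is compact and contains $0$, and $\{P\succ0\}$ is nonempty;*

*(ii) the series of $H_\lambda(x+\xi)$ in $\xi$ is admissible for every $x\in D\cap\operatorname{aff}X$;*

*(iii) near $0$, $P-\Pi_1$ is the part of degree zero of $H_\lambda(\bar x+\xi)$.*

**Proof:** The sets $\tilde K_\tau:=\{P_\tau\succeq0\}=\tau^{-A}(K_\tau-\bar x)$ contain $0$, and their widths lie between positive constants. Along some sequence $\tau\downarrow0$ they therefore converge in the Hausdorff metric to a compact convex set $\tilde K$ with nonempty interior. For $\xi\in\tilde K$ the point $\bar x+\Pi_0\xi$ is a limit of points of $K_\tau$, so it lies in $X$. Hence $\tilde K\subset\Omega$. By (1),

$$\max_{\xi\in\tilde K_\tau}u^TP_\tau(\xi)u\asymp|u|^2.\tag{2}$$

Put $\tau=\rho^\nu$. Then $\rho^\nu P_\tau(\xi)$ is analytic in $(\rho,\xi)$ near $\{0\}\times\Omega$. An interior point $\xi$ of $\tilde K$ eventually belongs to the convex sets $\tilde K_\tau$ of our sequence, so $P_\tau(\xi)$ is bounded along the sequence by (2). The coefficients of $\rho^0,\dots,\rho^{\nu-1}$ in $\rho^\nu P_\tau$ thus vanish on $\operatorname{int}\tilde K$. By analyticity they vanish on the connected set $\Omega$. So $P_\tau$ extends analytically to $\rho=0$, and its limit $P$ is analytic and concave.

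Comparing power series gives (iii), and (ii) for $x=\bar x$. For other $x\in D\cap\operatorname{aff}X$, use $x+\tau^A\xi=\bar x+\tau^A(\xi+x-\bar x)$ and expand $P_\tau$ at $x-\bar x\in\Omega$.

For $u\neq0$, the concave function $u^TPu$ is nonnegative on $\tilde K$, and by (2) it is positive somewhere on $\tilde K$. It is therefore positive on the interior. So $P\succ0$ on $\operatorname{int}\tilde K$. Conversely, $P(\xi)\succ0$ implies $\xi\in\tilde K_\tau$ for small $\tau$, and hence $\xi\in\tilde K$. By concavity such points are dense in $\{P\succeq0\}$. Thus $\{P\succeq0\}=\tilde K$, which proves (i). $\square$

The next lemma explains why only the trace of $A$ occurs in the definition of regularity.

**Lemma 3.2** *Let $\lambda_0$ be regular on $S$. Then $A(\lambda)\to A(\lambda_0)$ as $\lambda\to\lambda_0$ in $S$. For $\lambda\in S$ near $\lambda_0$, the eigenvalues of $A(\lambda)$ and $W(\lambda)$ and their multiplicities are constant.*

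**Proof:** Write $A,W$ for the matrices at $\lambda_0$. Let $\lambda_k\to\lambda_0$ in $S$, and let $x_k\in X(\lambda_k)$. By Lemmas 2.1 and 2.2 we may pass to a subsequence along which $x_k\to\bar x\in X(\lambda_0)$, the eigenvalues of $A(\lambda_k)$ and $W(\lambda_k)$ are constant, and orthonormal eigenbases converge. Then $A(\lambda_k)$ has a limit $A'$, and regularity gives $\operatorname{tr}A'=\operatorname{tr}A$. We must show that $A'=A$.

The vanishing of a Taylor coefficient passes to the limit. By Lemma 3.1(ii), $H_{\lambda_0}(\bar x+\xi)$ is therefore admissible with respect to $(A',W)$. So there are $\epsilon,C>0$ such that the function $P_\tau$ belonging to $\lambda_0$ and $\bar x$ satisfies

$$P_\tau(\xi)\succeq-CI\quad\text{for }\xi=\tau^{-A}\tau^{A'}\eta,\ |\eta|\le\epsilon.$$

By Lemma 3.1(i) there are $\xi^\circ$ and $c>0$ with $P_\tau(\xi^\circ)\succeq cI$ for small $\tau$. By concavity, $(C\xi^\circ+c\xi)/(C+c)$ lies in $\tilde K_\tau$. These sets are uniformly bounded, so the matrices $\tau^{-A}\tau^{A'}$ are bounded as $\tau\downarrow0$.

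Their determinant is $1$, so their inverses are bounded too. Transposing, we get $|\tau^{A'}\ell|\asymp|\tau^A\ell|$, and hence $A'=A$. The last assertion of the lemma follows because only finitely many eigenvalues occur. $\square$

### 3.2 Analyticity and intervals

Fix $\lambda_0\in\Lambda^*$ and $x^*\in\operatorname{ri}X(\lambda_0)$. Choose coordinates in which $x^*=0$, $A(\lambda_0)=\operatorname{diag}(w_j)$ and $W(\lambda_0)=\operatorname{diag}(v_a)$, keeping $e_0$ fixed. Let $P$ be the limit in Lemma 3.1 for $\bar x=0$. Since $H_{\lambda_0}(0)e_0=0$, Lemma 2.3(ii) gives $v_0>0$.

We introduce unknowns $z=(d,t,E,R)$. Here $d\in\mathbb R^n$, $t\in\mathbb R$, and $E,R$ are square matrices of orders $n$ and $p+1$, restricted by

$$d_j=0\text{ unless }w_j>0,\qquad E_{jk}=0\text{ unless }w_j>w_k,\qquad R_{ba}=0\text{ unless }v_b<v_a.\tag{3}$$

In particular $E$ and $R$ are nilpotent, $\Pi_0E=0$ and $\Pi_1R=0$. Put

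$$F(\xi;z,\lambda):=(I+R)^T\,H\big(d+(I+E)\xi,\ t,\ \lambda\big)\,(I+R).$$

With degrees defined by the weights at $\lambda_0$, consider the system

$$\text{all Taylor coefficients of negative degree of }F(\,\cdot\,;z,\lambda)\text{ vanish.}\tag{4}$$

These are analytic equations in $(z,\lambda)$, possibly infinitely many. By Lemma 3.1 they hold at $(z_0,\lambda_0)$, where $z_0=(0,\phi(\lambda_0),0,0)$. The following lemma is the main step. It does not assume that $\lambda_0$ is regular.

**Lemma 3.3** *The derivative of system (4) with respect to $z$ at $(z_0,\lambda_0)$ is injective.*

**Proof:** Suppose that $(d,\theta,E,R)\ne0$ satisfies (3) and lies in the kernel. Then the series

$$H_{\lambda_0}'(\xi)[d+E\xi]+\theta e_0e_0^T+R^TH_{\lambda_0}(\xi)+H_{\lambda_0}(\xi)R\tag{5}$$

has no terms of negative degree. Here the prime denotes the derivative in $\xi$.

Assign to the components $d_j$, $E_{jk}$, $R_{ba}$ and $\theta$ the positive *drops*

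$$w_j,\qquad w_j-w_k,\qquad \tfrac12(v_a-v_b),\qquad v_0.$$

In (5), a component of $d$, $E$ or $R$ lowers the degree of each term of $H_{\lambda_0}$ by exactly its drop. The term $\theta e_0e_0^T$ has degree $-v_0$.

Let $\gamma$ be the largest drop of a nonzero component. As $H_{\lambda_0}$ is admissible, the part of (5) of degree $-\gamma$ involves only the components with drop $\gamma$ and the part of $H_{\lambda_0}$ of degree zero. Replace all other components by zero. The resulting vector $(d,\theta,E,R)$ is still nonzero. By Lemma 3.1(iii) and $\Pi_1R=0$, it satisfies

$$P'(\xi)[d+E\xi]+\theta e_0e_0^T+R^TP(\xi)+P(\xi)R=0\tag{6}$$

near $0$, and hence on $\Omega$. After changing all signs if necessary, we have $\theta\le0$.

Take any $\xi(0)$ with $P(\xi(0))\succ0$, and solve $\dot\xi=d+E\xi$. The solution $\xi(s)$ is a polynomial in $s$, because $E$ is nilpotent. It stays in $\Omega$, because $\Pi_0\xi(s)$ is constant. By (6),

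$$\frac{\mathrm d}{\mathrm ds}\Big(e^{sR^T}P(\xi(s))\,e^{sR}\Big)=-\theta\,e^{sR^T}e_0e_0^Te^{sR}\succeq0.$$

So $P(\xi(s))\succ0$ for all $s\ge0$. By Lemma 3.1(i) the polynomial $\xi(s)$ is bounded on $[0,\infty)$, and it is therefore constant. Thus $d+E\xi$ vanishes on the nonempty open set $\{P\succ0\}$, which gives $d=0$ and $E=0$.

Now let $M=P(\xi(0))\succ0$. Equation (6) has become $\theta e_0e_0^T+R^TM+MR=0$. Multiply by $M^{-1}$ and take the trace. Since $\operatorname{tr}R=0$, we obtain $\theta=0$. Then $M^{1/2}RM^{-1/2}$ is both skew-symmetric and nilpotent, so $R=0$. This is a contradiction. $\square$

We can now prove the main result.

**Theorem 3.4** *Let $\lambda_0\in S\subseteq\Lambda^*$, and suppose that the restriction of $(\phi,W,\sigma)$ to $S$ is continuous at $\lambda_0$. Let $(x^*,Z^*)$ be any maximal complementary solution of $(\mathrm P_{\lambda_0})$. Then there are analytic maps $\hat\phi,\hat A,\hat W,\hat x,\hat Z$ on a neighborhood of $\lambda_0$ in $\mathbb R^m$, with $\hat x(\lambda_0)=x^*$ and $\hat Z(\lambda_0)=Z^*$, such that for all $\lambda\in S$ in this neighborhood*

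*(i) $\phi(\lambda)=\hat\phi(\lambda)$, $A(\lambda)=\hat A(\lambda)$ and $W(\lambda)=\hat W(\lambda)$;*

*(ii) $(\hat x(\lambda),\hat Z(\lambda))$ is a maximal complementary solution of $(\mathrm P_\lambda)$.*

*The matrices $\hat A$ and $\hat W$ have constant eigenvalues and analytic spectral projectors.*

**Proof:** We use the coordinates chosen above. By Lemma 3.3 we can select from (4) as many equations as there are unknowns, with a nonsingular Jacobian at $(z_0,\lambda_0)$. The analytic implicit function theorem gives an analytic map $\hat z(\lambda)$ such that every solution $(z,\lambda)$ of (4) near $(z_0,\lambda_0)$ satisfies $z=\hat z(\lambda)$.

*Step 1: the perturbed problems solve (4).* Let $\lambda\to\lambda_0$ in $S$. By Lemma 3.2 we can write

$$A(\lambda)=O_1A(\lambda_0)O_1^T,\qquad W(\lambda)=O_2W(\lambda_0)O_2^T,$$

with orthogonal matrices $O_1,O_2\to I$. Block LU factorization gives

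$$O_1=(I+E)T_1,\qquad O_2=(I+R)T_2.$$

Here $E,R\to0$ satisfy (3), while $(T_1)_{jk}=0$ for $w_j>w_k$ and $(T_2)_{ba}=0$ for $v_b<v_a$. The inverses of $T_1$ and $T_2$ have the same patterns.

It follows that the columns of $I+E$ with $w_k\le r$ span the sum of the eigenspaces of $A(\lambda)$ with eigenvalues at most $r$. Likewise, the columns of $I+R$ with $v_a\ge r$ span the sum of the eigenspaces of $W(\lambda)$ with eigenvalues at least $r$.

Choose $x_\lambda\in X(\lambda)$ and put $d:=x_\lambda-(I+E)\Pi_0x_\lambda$, where $\Pi_0$ belongs to $\lambda_0$. Then $\Pi_0d=0$, and $d\in\operatorname{aff}X(\lambda)$ by Lemma 2.3(i). By Lemma 2.1 the points $x_\lambda$ are bounded, and their limit points lie in $X(\lambda_0)\subset\ker A(\lambda_0)$. Hence $d\to0$, and in particular $d\in D$.

By Lemma 3.1(ii), applied at $\lambda$, the series $O_2^TH_\lambda(d+O_1\xi)O_2$ is admissible. Substituting $T_1^{-1}\xi$ for $\xi$ replaces each variable by a combination of variables of at least the same weight. Congruence by $T_2^{-1}$ replaces entry $(a,b)$ by a combination of entries $(a',b')$ with $v_{a'}\ge v_a$ and $v_{b'}\ge v_b$. Both operations preserve admissibility. So $z=(d,\phi(\lambda),E,R)$ solves (4), and it tends to $z_0$. Consequently

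$$(d,\phi(\lambda),E,R)=\hat z(\lambda)\qquad\text{for }\lambda\in S\text{ near }\lambda_0.$$

Let $\hat x$ and $\hat\phi$ be the first two components of $\hat z$. From now on $E$ and $R$ denote its other components. The orthogonal projectors onto the column spans described above are analytic in $\lambda$. Together with the fixed eigenvalues they define $\hat A$ and $\hat W$. This proves (i) and the last assertion of the theorem.

*Step 2: the primal solution.* Let $\lambda\in S$, and write $F(\xi)$ for $F(\xi;\hat z(\lambda),\lambda)$. For small $\xi\in\ker A(\lambda_0)$, admissibility shows that $F(\xi)$ vanishes outside the block with $v_a=v_b=0$. At $\xi=0$ and $\lambda=\lambda_0$ this block is positive definite by Lemma 2.3(ii), and it remains so nearby. Therefore $H_\lambda\succeq0$ on a neighborhood of $\hat x(\lambda)$ in $\operatorname{aff}X(\lambda)$. This means that $\hat x(\lambda)\in\operatorname{ri}X(\lambda)$.

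*Step 3: the multiplier.* Let $J=\{a:v_a=1\}$, and let $\Theta(\lambda)$ consist of the columns of $I+R$ indexed by $J$. For $\lambda\in S$, the block $F_{JJ}$ has no constant term and no linear term in a variable of weight less than $1$. For the variables with $w_j=1$ put $M_j(\lambda):=\partial F_{JJ}/\partial\xi_j\,(0)$.

The matrices $M_j(\lambda_0)$ are linearly independent. Indeed, suppose that $\sum\eta_jM_j(\lambda_0)=0$, with $\eta$ supported on the variables of weight $1$. Then Lemma 3.1(iii) and analyticity give $P(s\eta)=P(0)\succeq0$ for all real $s$. Compactness of $\{P\succeq0\}$ forces $\eta=0$.

By Lemma 2.3(iii), $Z^*=\Theta(\lambda_0)Z_1\Theta(\lambda_0)^T$ with $Z_1\succ0$. Since $x^*$ maximizes $\langle Z^*,H_{\lambda_0}(\cdot)\rangle$, the matrix $Z_1$ is orthogonal to all $M_j(\lambda_0)$. Let $Z_1(\lambda)$ be its projection onto the orthogonal complement of the $M_j(\lambda)$. By their independence, $Z_1(\lambda)$ is analytic and positive definite near $\lambda_0$. Put

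$$\hat Z(\lambda):=\Theta(\lambda)Z_1(\lambda)\Theta(\lambda)^T.$$

For $\lambda\in S$, the concave function $\langle\hat Z(\lambda),H_\lambda(\cdot)\rangle$ has value zero and gradient zero at $\hat x(\lambda)$. So $\hat Z(\lambda)$ is a multiplier. Its range is $\ker(W(\lambda)-I)$, so its rank is maximal. $\square$

This gives a description of the optimal value function by pieces.

**Corollary 3.5** *Let $\Lambda'\subseteq\Lambda^*$ be an open set on which $\phi$ is continuous. Continuity holds, for example, if Slater's condition holds on $\Lambda'$ or if the problem is jointly convex in $(x,\lambda)$.*

*(i) Every point of $\Lambda'$ has a neighborhood with a finite partition into sets on which $(W,\sigma)$ is continuous. Theorem 3.4 applies on each of them.*

*(ii) If $m=1$, the transition-points have no accumulation point in $\Lambda'$, and $\phi$ is analytic on every interval of $\Lambda'$ that contains none of them.*

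*(iii) If $G$ is diagonal, a point of $\Lambda'$ is regular exactly when $(W,\sigma)$ is constant near it.*

**Proof:** The two sufficient conditions follow from Lemma 2.1 and from the continuity of finite convex functions. Parts (i) and (ii) follow from Lemma 2.2, (D2) and Theorem 3.4. In (iii) the matrix $W$ is diagonal, so $(W,\sigma)$ takes finitely many values locally. $\square$

The optimal value can be analytic at a transition-point (Example 3.10). The near-optimal sets, however, detect every transition-point.

**Theorem 3.6** *Let $\lambda_0\in S\subseteq\Lambda^*$, and let the restriction of $\phi$ to $S$ be continuous at $\lambda_0$. Then $\lambda_0$ is regular on $S$ if and only if (1) holds with constants, and a range $0<\tau\le\tau_0$, that are independent of $\lambda\in S$ near $\lambda_0$.*

**Proof:** $[\Rightarrow]$: Let $P_{\tau,\lambda}$ be the function of Lemma 3.1 formed with $\hat x,\hat\phi,\hat A,\hat W$. With $\tau=\rho^\nu$, the function $\rho^\nu P_{\tau,\lambda}(\xi)$ is analytic in $(\rho,\xi,\lambda)$ near $\{0\}\times\Omega\times\{\lambda_0\}$. For $\lambda\in S$ its first $\nu$ Taylor coefficients in $\rho$ vanish. By Taylor's formula, $P_{\tau,\lambda}\to P$ locally uniformly as $(\tau,\lambda)\to(0,\lambda_0)$ with $\lambda\in S$.

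Choose a closed ball on which $P\succ0$, and a polytope in $\Omega$ containing $\{P\succeq0\}$ in its interior. Near the limit, $P_{\tau,\lambda}$ is uniformly positive definite on the ball and uniformly bounded on the polytope. By the argument of Lemma 2.1(i), the set $\{P_{\tau,\lambda}\succeq0\}$ lies in the polytope. Undoing the rescaling gives (1) uniformly.

$[\Leftarrow]$: Let $(A',W')$ be a limit point of $(A(\lambda),W(\lambda))$ as $\lambda\to\lambda_0$ in $S$. For fixed small $\tau>0$ we have $K_\tau(\lambda)\to K_\tau(\lambda_0)$ in the Hausdorff metric. This is because the sets lie in a common polytope in $D$, and the points with $H_{\lambda_0}+\tau I\succ0$ are dense in $K_\tau(\lambda_0)$. Passing to the limit in the uniform estimates shows that (1) holds at $\lambda_0$ with $(A',W')$. By uniqueness, $A'=A(\lambda_0)$ and $W'=W(\lambda_0)$. $\square$

### 3.3 Computing the multipartition

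In this subsection $\lambda\in\Lambda^*$ is fixed. Under Slater's condition the barrier function $f-\mu\log\det G$ has a minimizer $x(\mu)$ for small $\mu>0$. Standard estimates for such central points (cf. Nesterov and Nemirovskii [16]) show that they reveal the multipartition.

**Lemma 3.7** *Assume Slater's condition. Then $W=\operatorname{diag}(1,W_G)$, and $G(x(\mu))\asymp\mu^{W_G}$. For a linear SDP, the Hessian $\mathcal H_\mu$ of $-\log\det G$ at $x(\mu)$ also satisfies $\mathcal H_\mu\asymp\mu^{-2A}$. In these respective cases,*

$$W_G=\lim_{\mu\downarrow0}\frac{\log G(x(\mu))}{\log\mu},\qquad \sigma=\lim_{\mu\downarrow0}\frac{\log\det\mathcal H_\mu}{-2\log\mu}.$$

**Proof:** A Lagrange multiplier exists, so $We_0=e_0$ by Lemma 2.3(iii). Put $G_\mu=G(x(\mu))$. The convex function $f-\mu\langle G_\mu^{-1},G\rangle$ is stationary at $x(\mu)$, so

$$\mu\langle G_\mu^{-1},G(x)\rangle\le p\mu+f(x)-f(x(\mu))\qquad(x\in D).$$

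An optimal $x$ gives $x(\mu)\in K_{p\mu}$. A strictly feasible $x$ shows that $\mu G_\mu^{-1}$ is bounded. For $x\in K_\mu$ we then get $\langle G_\mu^{-1},G(x)+\mu I\rangle\le C$, and hence $0\preceq G(x)+\mu I\preceq CG_\mu$. Thus

$$C^{-1}s_\mu((0,u))^2\le u^TG_\mu u\le s_{p\mu}((0,u))^2.$$

By (1), $G_\mu\asymp\mu^{W_G}$. The first limit follows from operator monotonicity of the logarithm.

For a linear SDP, $d^T\mathcal H_\mu d$ is the squared Frobenius norm of $G_\mu^{-1/2}G(x(\mu)+d)G_\mu^{-1/2}-I$. By the bounds above, it is bounded when $x(\mu)+d\in K_\mu$. Conversely, if it is at most $1$, then $x(\mu)+d$ is feasible. By stationarity its objective value exceeds $f(x(\mu))$ by at most $\mu\sqrt p$, so it lies in $K_{2p\mu}$. Comparing widths gives $\ell^T\mathcal H_\mu^{-1}\ell\asymp|\mu^A\ell|^2$, and the remaining claims follow. $\square$

**Quadratically Constrained Programs**

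Let $D=\mathbb R^n$, $G=-\operatorname{diag}(f_1,\dots,f_p)$ and $f_0=f-\phi$, with all $f_i$ convex quadratic. Given any optimal solution, translate it to $0$. Let $\mathcal I=\{i:f_i(0)=0\}$, which contains the index $0$. For $i\in\mathcal I$ write $f_i(x)=a_i^Tx+\frac12x^TQ_ix$.

Start with $U_0=\{0\}$ and perform the following steps for $k=0,1,\dots$

1. Let $\mathcal I_k$ be the largest support of a vector $y\ge0$ with $\sum_{i\in\mathcal I}y_ia_i\in U_k$.
2. Put $V_k=U_k+\operatorname{span}\{a_i:i\in\mathcal I_k\}$.
3. Put $U_{k+1}=V_k+\sum_{i\in\mathcal I_k}\operatorname{range}Q_i$.

Step 1 is one LP. The sets $\mathcal I_k$ increase, and $\mathcal I_{k+1}=\mathcal I_k$ implies $U_{k+2}=U_{k+1}$. So the process is stationary after at most $p+2$ LPs. Put $\mathcal I_{-1}=\emptyset$ and $V_{-1}=\{0\}$.

**Lemma 3.8** *We have $W_{ii}=2^{-k}$ for $i\in\mathcal I_k\setminus\mathcal I_{k-1}$, and $W_{ii}=0$ for indices in no $\mathcal I_k$. Furthermore,*

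$$\sigma=\sum_{k\ge0}2^{-k}(\dim V_k-\dim V_{k-1}).$$

**Proof:** Put $\tau_k=\tau^{2^{-k}}$. Suppose that $\ell^Tx=O(\tau_k)$ on $K_\tau$ for each $\ell\in U_k$, as is true for $k=0$. On $K_\tau$ we have $a_i^Tx\le\tau$ for all $i\in\mathcal I$. Step 1 then gives $a_i^Tx=O(\tau_k)$ for $i\in\mathcal I_k$. For these $i$, both $\tau-f_i(x)$ and $x^TQ_ix$ are therefore $O(\tau_k)$. So $\ell^Tx$ is $O(\tau_k)$ for $\ell\in V_k$, and $O(\tau_{k+1})$ for $\ell\in U_{k+1}$. By induction these bounds hold for all $k$.

For the lower bounds, Tucker's theorem of the alternative gives $d_j\in V_j^\perp$ with $a_i^Td_j<0$ for all $i\in\mathcal I\setminus\mathcal I_j$. Fix $k$ and put $x=\epsilon\sum_{j\le k}\tau_{j+1}d_j$. For $i\in\mathcal I_k$ let $r$ be the first index with $i\in\mathcal I_r$, and for $i\in\mathcal I\setminus\mathcal I_k$ let $r=k+1$.

For $j\le k$ we have $a_i^Td_j<0$ if $j<r$, $a_i^Td_j=0$ if $j\ge r$, and $Q_id_j=0$ if $j>r$. Hence

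$$f_i(x)\le C\epsilon^2\tau\quad(r=0),\qquad f_i(x)\le(-c\epsilon+C\epsilon^2)\tau_r\quad(r\ge1).$$

For a small fixed $\epsilon$ and all small $\tau$, it follows that $x\in K_\tau$. Each index outside $\mathcal I_k$ has slack at least $c'\tau_{k+1}$ at $x$. If $\ell\notin V_k$, we can perturb $d_k$ within $V_k^\perp$ so that $\ell^Td_k\ne0$. Then $h_\tau(\ell)\ge c'\tau_{k+1}$.

These bounds determine all exponents in (1), and the lemma follows. $\square$

**Convex Quadratic Programming**

If all constraints are linear, then $\mathcal I_0=\{0\}\cup\mathcal N$ and $U_2=V_1$. Multiplying the relation in Step 1 by $d_1$ gives $\mathcal I_2=\mathcal I_1$. So $W$ has the entries $0,\frac12,1$ on $\mathcal B,\mathcal T,\mathcal N$. Also

$$V_0=\operatorname{span}\{a_i:i\in\mathcal N\},\qquad V_1=\operatorname{range}Q_0+\operatorname{span}\{a_i:i\in\mathcal N\cup\mathcal T\}.$$

When only the right-hand side or the linear objective term varies, the tripartition thus determines both $W$ and $\sigma$. In the interior of $\Lambda^*$, our transition-points are then those of [4].

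**Example 3.9** None of the three continuity hypotheses in Theorem 3.4 can be omitted. The values of $W$ and $\sigma$ below come from Lemma 3.8.

(a) For $\lambda^2<2$ consider

$$\min\ \{\,x_3-\lambda^2x_1\ :\ x_2^2\le x_3,\ \ x_1^2+x_2^2-\lambda x_2\le x_3\,\}.$$

For $\lambda\ne0$ the optimality conditions are solved by

$$x_1=(\lambda^4/4)^{1/3},\quad x_2=x_1^2/\lambda,\quad x_3=x_2^2,\qquad y_2=(\lambda^2/2)^{1/3},\quad y_1=1-y_2.$$

For $\lambda=0$ they are solved by $x=0$ and $y=(\frac12,\frac12)$. On the whole interval Slater's condition and strict complementarity hold, the primal solution is unique, and $W=I$. In particular the tripartition is constant. Nevertheless

$$\phi(\lambda)=-3\cdot4^{-4/3}\,|\lambda|^{10/3}$$

is not analytic at $0$. The volume exponent detects this: it is $5/2$ for $\lambda\ne0$, and $2$ for $\lambda=0$.

(b) For $\min\{x:x\ge\lambda,\ x\ge-\lambda\}$ we have $\sigma\equiv1$ and $\phi=|\lambda|$. Only $W$ is discontinuous.

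(c) For $\min\{x:x^2\le1,\ \lambda^2(1-x)\le0\}$ we have $W\equiv I$ and $\sigma\equiv1$. However, $\phi(0)=-1$ and $\phi(\lambda)=1$ for $\lambda\ne0$. ■

**Example 3.10** The problem $\min\{x_1^2+x_2^2:x_1-x_2=\lambda,\ x\ge0\}$ has $\phi=\lambda^2$. Its tripartition changes at $0$, where $\mathcal B$ passes from $\{2\}$ through $\emptyset$ to $\{1\}$. So a transition-point need not be visible in $\phi$, even in CQP. This direction of [4, Theorem 3.7] therefore fails in general, and Theorem 3.6 provides a substitute. ■

## 4 Application to semidefinite programming

Consider the linear SDP and its dual,

$$\min_x\Big\{c^Tx:\ G_0+\sum_{j=1}^nx_jG_j\succeq0\Big\},\qquad \max_Y\big\{-\langle G_0,Y\rangle:\ \langle G_j,Y\rangle=c_j\ (1\le j\le n),\ Y\succeq0\big\},$$

where $c$ and all $G_j$ are analytic in $\lambda$. In this section we assume that at $\lambda_0$ both problems are strictly feasible and $G_1,\dots,G_n$ are linearly independent. These properties persist near $\lambda_0$. Both optimal sets are then nonempty and compact, there is no duality gap, and $\phi$ is continuous.

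For fixed data, the central path is analytic at $\mu=0$ under strict complementarity (Halická [11]). In general it is analytic in a root of $\mu$ (Basu and Mohammad-Nezhad [2]). Away from transition-points this holds jointly with the parameters, whether or not a strictly complementary solution exists.

**Theorem 4.1** *Under the assumptions of this section, let $\lambda_0$ be regular. Let $\nu$ be a common denominator of the eigenvalues of $A(\lambda_0)$ and $W(\lambda_0)/2$. Then the central point $x(\rho^\nu,\lambda)$, $\rho>0$, extends to an analytic function of $(\rho,\lambda)$ near $(0,\lambda_0)$. In particular, the limit of the central path is analytic in $\lambda$, and the $\lambda$-derivatives of the central points converge to those of the limit.*

**Proof:** Put $\mu=\rho^\nu$. Using Theorem 3.4, substitute $x=\hat x(\lambda)+\mu^{A(\lambda)}\xi$, and define

$$\pi:=\frac{c^Tx-\phi(\lambda)}{\mu},\qquad Q:=\mu^{-W_G(\lambda)/2}\,G(x,\lambda)\,\mu^{-W_G(\lambda)/2}.$$

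Both are affine in $\xi$. Their coefficients are Laurent polynomials in $\rho$ that are analytic in $\lambda$. By Lemma 3.1 no negative powers of $\rho$ occur. For $\rho>0$, the central point corresponds to the unique stationary point of $\pi-\log\det Q$ in $\{Q\succ0\}$.

At $\lambda_0$ these stationary points are bounded, because $x(\mu)\in K_{p\mu}$. By Lemma 3.7, both $Q$ and the Hessian of $\pi-\log\det Q$ are $\asymp I$ at these points. A limit point is therefore stationary for $(\rho,\lambda)=(0,\lambda_0)$, with $Q\succ0$ and a positive definite Hessian. The implicit function theorem continues it analytically in $(\rho,\lambda)$. For $\rho>0$ the continuation is the central point, by uniqueness. $\square$

If a strictly complementary solution does exist, regularity can be expressed by the optimal sets alone. Recall that a set-valued map is *inner semicontinuous* at $\lambda_0$ if each point of its value at $\lambda_0$ has distance tending to zero from its value at $\lambda$, as $\lambda\to\lambda_0$. Hauenstein et al. [12] used continuity of the optimal sets to obtain constant ranks. We show that it gives analyticity, with no uniqueness or nondegeneracy assumption.

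**Theorem 4.2** *Under the assumptions of this section, suppose that a strictly complementary optimal pair exists at $\lambda_0$. The following are equivalent.*

*(i) $\lambda_0$ is regular.*

*(ii) Every strictly complementary optimal pair at $\lambda_0$ extends to an analytic family of strictly complementary optimal pairs near $\lambda_0$.*

*(iii) The primal and dual optimal sets are inner semicontinuous at $\lambda_0$.*

**Proof:** (i)$\Rightarrow$(ii): Let $(x^*,Y^*)$ be such a pair. Then $x^*$ has maximal rank in the spectrahedron $X(\lambda_0)$, so it lies in the relative interior. Also $Z^*=\operatorname{diag}(1,Y^*)$ is a multiplier of maximal rank. Apply Theorem 3.4 and divide the lower diagonal block of $\hat Z$ by $\hat Z_{00}$. Strict complementarity persists by continuity.

(ii)$\Rightarrow$(iii): The strictly complementary pairs are dense among the optimal pairs at $\lambda_0$.

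(iii)$\Rightarrow$(i): Choose optimal pairs $(x_\lambda,Y_\lambda)$ converging to a strictly complementary pair at $\lambda_0$. Near $\lambda_0$ the ranks of $G(x_\lambda,\lambda)$ and $Y_\lambda$ are at least those of the limits, and their sum is at most $p$. So both ranks are constant and the pairs are strictly complementary. Hence $\mathcal N(\lambda)=\operatorname{range}Y_\lambda$ is continuous at $\lambda_0$, with constant dimension $r$. By Lemma 2.3, $W_G$ is the projector onto $\mathcal N$. Thus $W$ is continuous at $\lambda_0$.

It remains to treat $\sigma$. Let $V_0\subseteq\mathbb R^n$ be spanned by the vectors $(u^TG_ju')_{j=1}^n$ with $u,u'\in\mathcal N$. Define $V_1$ in the same way with $u\in\mathcal N$ and $u'$ arbitrary. On $K_\tau$ we have

$$|u^T(G(x)+\tau I)u'|\le s_\tau((0,u))\,s_\tau((0,u')).$$

Hence $h_\tau(\ell)=O(\tau)$ for $\ell\in V_0$, and $h_\tau(\ell)=O(\sqrt\tau)$ for $\ell\in V_1$.

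Dual feasibility gives $c\in V_0$. If $d\perp V_0$, a move along $d$ changes neither the objective nor the $\mathcal N\times\mathcal N$ block of $G$. A Schur complement then shows that $x_\lambda+\epsilon\sqrt\tau\,d\in K_\tau$ for a small fixed $\epsilon$. If $d\perp V_1$, then $x_\lambda+\epsilon d$ is optimal for small $\epsilon$. So $A$ has eigenvalue $1$ on $V_0$, eigenvalue $\frac12$ on $V_1\cap V_0^\perp$, and eigenvalue $0$ on $V_1^\perp$. This gives

$$\sigma=\tfrac12(\dim V_0+\dim V_1).$$

The primal and dual optimal sets have dimensions $n-\dim V_1$ and $\frac12r(r+1)-\dim V_0$. By (iii), these dimensions are lower semicontinuous at $\lambda_0$. But $\dim V_0$ and $\dim V_1$ are also lower semicontinuous there, being ranks of matrices that are continuous at $\lambda_0$. So both are locally constant, and so is $\sigma$. $\square$

Constant ranks alone are not enough. Write the two constraints of Example 3.9(a) as linear matrix inequalities by Schur complements. The resulting SDP is strictly complementary throughout, and its subspaces $\mathcal B$ and $\mathcal N$ vary continuously. Its optimal value is still not analytic at $0$.

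## 5 Concluding remarks

For convex programs with analytic data and nonempty compact optimal sets, a continuous optimal value can lose analyticity only where the multipartition or the volume exponent jumps. This carries the partition approach of [4] over to quadratically constrained, convex and semidefinite programming without regularity conditions on the solutions.

Several questions remain. The analysis in [4] allows unbounded optimal sets, whereas ours uses compactness. Lemma 3.8 needs an exact optimal solution, and Lemma 3.7 gives the invariants only as limits. It would be useful to know how far the central path must be followed before they can be rounded safely. Finally, we have not given an algorithm that locates the next transition-point. Since (4) contains a nonsingular square subsystem even when the optimality conditions are singular, it is a natural starting point for a continuation method.

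## References

[1] Adler, I. and Monteiro, R.D.C. (1992), A Geometric View of Parametric Linear Programming, *Algorithmica* **8**, 161–176.

[2] Basu, S. and Mohammad-Nezhad, A. (2023), On the Complexity of Analyticity in Semi-definite Optimization, arXiv:2301.06257.

[3] Bellon, A., Henrion, D., Kungurtsev, V. and Mareček, J. (2021), Parametric Semidefinite Programming: Geometry of the Trajectory of Solutions, arXiv:2104.05445.

[4] Berkelaar, A.B., Jansen, B., Roos, K. and Terlaky, T. (1996), Sensitivity Analysis in (Degenerate) Quadratic Programming, Report EI 9611-/A, Econometric Institute, Erasmus University Rotterdam.

[5] Bonnans, J.F. and Shapiro, A. (2000), *Perturbation Analysis of Optimization Problems*, Springer, New York.

[6] Catlin, D. (1984), Boundary Invariants of Pseudoconvex Domains, *Annals of Mathematics* **120**, 529–586.

[7] van den Dries, L. and Miller, C. (1996), Geometric Categories and O-minimal Structures, *Duke Mathematical Journal* **84**, 497–540.

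[8] Drusvyatskiy, D., Ioffe, A.D. and Lewis, A.S. (2016), Generic Minimizing Behavior in Semialgebraic Optimization, *SIAM Journal on Optimization* **26**, 513–534.

[9] Fiacco, A.V. (1983), *Introduction to Sensitivity and Stability Analysis in Nonlinear Programming*, Academic Press, New York.

[10] Goldfarb, D. and Scheinberg, K. (1999), On Parametric Semidefinite Programming, *Applied Numerical Mathematics* **29**, 361–377.

[11] Halická, M. (2002), Analyticity of the Central Path at the Boundary Point in Semidefinite Programming, *European Journal of Operational Research* **143**, 311–324.

[12] Hauenstein, J.D., Mohammad-Nezhad, A., Tang, T. and Terlaky, T. (2022), On Computing the Nonlinearity Interval in Parametric Semidefinite Optimization, *Mathematics of Operations Research* **47**; arXiv:1908.10499.

[13] Miller, C. (1994), Expansions of the Real Field with Power Functions, *Annals of Pure and Applied Logic* **68**, 79–94.

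[14] Mohammad-Nezhad, A. and Terlaky, T. (2020), Parametric Analysis of Semidefinite Optimization, *Optimization* **69**; arXiv:1808.00587.

[15] Mohammad-Nezhad, A. and Terlaky, T. (2021), On the Sensitivity of the Optimal Partition for Parametric Second-Order Conic Optimization, *Mathematical Programming* **189**; arXiv:1910.03684.

[16] Nesterov, Y. and Nemirovskii, A. (1994), *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia.

[17] Schulz, H. (1991), Convex Hypersurfaces of Finite Type and the Asymptotics of Their Fourier Transforms, *Indiana University Mathematics Journal* **40**, 1267–1275.

[18] Sturm, J.F. (2000), Error Bounds for Linear Matrix Inequalities, *SIAM Journal on Optimization* **10**, 1228–1248.

[19] Wang, T. and Pang, J.-S. (1994), Global Error Bounds for Convex Quadratic Inequality Systems, *Optimization* **31**, 1–12.
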